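\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\sinit}{s_{\mathit{in}}}
\newcommand{\lin}{\ell_{\mathit{in}}}
\newcommand{\lout}{\ell_{\mathit{out}}}

\begin{document}

\title{Weighted Restarting and Equivalence Refutation without Bounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chatterjee, Goharshady, Novotn\'y and \v{Z}ikeli\'c refute equivalence of probabilistic programs by weighted restarting, a transformation that removes observe and score statements. Their transformation and their sound and complete proof rule both need almost-sure termination and a constant bound on the weight of runs. We remove both assumptions from both results, and only ask that the expected weight $Z$ be positive and finite. The new transformation contains the exact value of $Z$ as a constant; the new proof rule needs no knowledge of $Z$. We then determine what a transformation has to know about a program. An arbitrary family of almost-surely terminating programs with $0<Z<\infty$ has a common exact restarting scheme (not necessarily computable) if and only if $Z$ can be estimated to any relative error from sampled weights and satisfies a growth condition, which is automatic if $Z$ is bounded. When the weights of the family are uniformly integrable, we give a scheme whose worst-case normalized number of executions, truncated at any horizon, is optimal up to a factor of $28$.
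\end{abstract}

\section{Introduction}

\emph{Probabilistic programs and conditioning.} A probabilistic program (PP) may draw random values, and so it defines a distribution over its outputs. In Bayesian modeling it also contains \texttt{observe} and \texttt{score} statements, which attach a weight $W\ge 0$ to each run. The output distribution is obtained by weighting the runs and dividing by the normalizing constant $Z=\E[W]$. This makes sense when $0<Z<\infty$, and such PPs are called \emph{integrable}.

\smallskip\noindent
\emph{Refuting equivalence of PPs.} To expose a faulty sampler or a faulty program optimization, one wants to prove that two PPs have different output distributions. Chatterjee, Goharshady, Novotn\'y and \v{Z}ikeli\'c gave a martingale-based method for PPs without conditioning~\cite{CGNZ24}, and extended it to conditioning by \emph{weighted restarting}~\cite{CGNZ25}. Given a bound $W\le M$, the transformed program keeps a finished run with probability $W/M$ and otherwise starts again. They prove that this preserves the output distribution, and derive a sound and complete refutation rule~\cite[Theorems~1--3]{CGNZ25}. All three theorems assume almost-sure (a.s.) termination and the bound $W\le M$.

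\smallskip\noindent
\emph{Unbounded weights.} The bound already fails for a program that scores the square of a Gaussian sample, or that scores a constant above $1$ in an unbounded loop. When the bound holds, $M$ may be exponential in the number of loop iterations, and the transformed program makes $M/Z$ executions on average.

\smallskip\noindent
\textbf{Our contributions.} We extend these theorems to all integrable PPs, and we determine when restarting is possible and what it costs.
\begin{enumerate}
\item \emph{Restarting for all integrable PPs} (Theorem~\ref{thm:debt}). A fixed transformation, with the constant $Z$ in the role of $M$, turns every integrable PP into an equivalent a.s.\ terminating PP without conditioning. The input may have unbounded weights and may diverge; divergent runs have weight zero. For a.s.\ terminating polynomial PPs with rational constants and uniform sampling, exact restarting within the same language is possible if and only if $Z$ is computable.

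\item \emph{A necessary and sufficient condition} (Theorem~\ref{thm:char}). Weighted restarting is one scheme that serves the whole family $\{W\le M\}$. We characterize all families of a.s.\ terminating integrable PPs that are served by one measurable scheme. No closure property of the family and no tail bound on the weights is assumed. If $Z$ is bounded on the family, the condition is just that $Z$ has estimators of arbitrarily small relative error and failure probability. Thus approximate, fallible estimates suffice for exact restarting.

\item \emph{Optimal cost} (Theorem~\ref{thm:opt}). For every such family with uniformly integrable weights, we find the optimal worst-case value of $Z\cdot\E[\min(N,n)]$ up to a factor of $28$, where $N$ counts executions. One scheme achieves it for all $n$. A rational bound on $\E[W^p]$ for a rational $p>1$ gives an explicit transformation with the best possible tail exponent for $N$.

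\item \emph{A sound and complete proof rule for all integrable PPs} (Theorem~\ref{thm:rule}). The rule works on the original programs. Its conditions are one-step inequalities that are linear in the unknown functions. It needs no termination proof, weight bound or optional stopping condition, and it characterizes the Kantorovich distance when first moments are finite.
\end{enumerate}
The results are theoretical; we report no implementation.

\smallskip\noindent
\emph{Related work.} Restarting for \texttt{observe} statements appears in~\cite{Olmedo}, and scores in the unit interval are reduced to observations in~\cite{Szymczak}. Wang et al.~\cite{Wang} bound posteriors of PPs with unbounded weights by polynomial potentials, under assumptions that include bounded updates and exponential tails of the runtime. Recent relational analyses treat privacy refutation~\cite{SuperDP} and loop equivalence via generating functions~\cite{Ma}. For unbounded importance weights, approximate sampling is studied in~\cite{BP,Shin,Bozzi} and estimation of $Z$ in~\cite{BS}. Equivalence requires exact sampling.

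Several of our tools have earlier sources. When $Z$ is known, our stopping rule is the ``extra head'' rule of Liggett~\cite{Liggett} and Holroyd and Peres~\cite[Proposition~6]{HP}, with general weights in place of zero-one variables. Theorem~\ref{thm:char} rests on a version in which $Z$ is replaced by a signed random estimate. That theorem is an analogue, for sampling, of the Keane--O'Brien theorem on Bernoulli factories~\cite{KO}. Its proof uses subtraction of coins~\cite{NP}, randomized telescoping~\cite{RG}, Bennett's acceptance ratio identity~\cite{Bennett} and the two-coin algorithm~\cite{GLR}. Combining a tail bound with a linear Bernoulli factory, as in Theorem~\ref{thm:opt}, is an idea from exact sampling of regenerative processes~\cite{AGT,FH}. What we add there is the choice of layers and the matching bounds; the lower bound refines a counting argument used in~\cite{BP}. The proof rule borrows discounting from $\gamma$-scaled submartingales~\cite{Takisaka}. Its second function resembles the second vector in linear programs for multichain decision processes~\cite{Puterman}, and takes the place of the uniform integrability premise of~\cite{Hark}.

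\section{Preliminaries}\label{sec:prelims}

We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, and $\nu(f)$ for the integral of $f$ with respect to a measure $\nu$. A \emph{$p$-coin} shows heads with probability $p$.

\smallskip\noindent
\emph{Syntax.} We use the language of~\cite{CGNZ25}. It has assignments of Borel-measurable expressions, branching, probabilistic branching, loops, go-to, sampling, \textbf{observe}$(\phi)$, and \textbf{score}$(e)$ with $e\ge0$. A PP without the last two statements is \emph{conditioning-free}. A PP is \emph{rational} if its initial values are rational, its expressions are polynomials with rational coefficients, its predicates are Boolean combinations of inequalities between these, and it samples only from $\mathit{Uniform}(0,1)$. Rational PPs can simulate Turing machines.

\smallskip\noindent
\emph{Semantics.} A PP is represented by its probabilistic control-flow graph. A \emph{state} consists of a location and a variable valuation. There is an initial state $\sinit$, and the states at location $\lout$ are \emph{terminal}. Each non-terminal state $s$ has a distribution over successors and a weight $w(s)\in[0,\infty)$, both measurable in $s$. The weight is $e$ at \textbf{score}$(e)$, the indicator of $\phi$ at \textbf{observe}$(\phi)$, and $1$ elsewhere.

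This defines a Markov chain $S_0=\sinit,S_1,\dots$ with termination time $T\le\infty$. For finite $n\le T$ let $\Lambda_n=\prod_{i<n}w(S_i)$. If $T<\infty$, the \emph{weight} of the run is $W=\Lambda_T$, and its \emph{output} $X$ is the valuation of the output variables in $S_T$. If $T=\infty$, we put $W=0$ and $X=0$.

\begin{example}[Running example]\label{ex:run}
Let $P^1$ and $P^2$ be the following program, started from $x=0$, with $c=6/5$ and $c=4/3$ respectively.
\[
\begin{array}{ll}
\lin: & \textbf{while prob}(1/2):\\
\ell_1: & \qquad x:=x+1;\ \textbf{score}(c)\\
\lout: & \textbf{return}(x)
\end{array}
\]
The weight $W=c^X$ is unbounded, so the results of~\cite{CGNZ25} do not apply. We have $\E[W]=1/(2-c)$ and $\E[W^2]=1/(2-c^2)$.
\end{example}

\noindent\emph{Bernoulli factories.} Apart from textbook probability, we use one external result.

\begin{lemma}[{Huber~\cite[Theorem~1]{Huber}}]\label{lem:huber}
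There is an algorithm that takes $C>1$, $\epsilon\in(0,1)$ and independent flips of a $p$-coin, where $p$ is unknown and $Cp\le1-\epsilon$. It halts a.s.\ with a flip of a $Cp$-coin, and uses at most $9.5\,C/\epsilon$ flips in expectation.
\end{lemma}
For rational $C$ and $\epsilon$ the algorithm needs only rational arithmetic. For $0\le C\le1$ the same conclusion holds trivially: flip a $C$-coin, and on heads flip the $p$-coin.

\section{Equivalence Refutation Problem}

For a PP $P$, let $\nu[B]=\E[W\cdot\ind_B(X)]$ and $Z=\E[W]$. If $P$ is integrable, its \emph{normalized output distribution} is $\mu=\nu/Z$. For a.s.\ terminating PPs this is the definition of~\cite{CGNZ25}. We also use the joint posterior law of output and weight,
\[
\hat\mu[B]=\E[W\cdot\ind_B(X,W)]/Z .
\]
Subscripts name the program when needed. Two PPs are \emph{equivalent} if they have the same $\mu$. Fix a norm on outputs. For $\mu_1,\mu_2$ with finite first moments, the \emph{Kantorovich distance} $\mathcal K(\mu_1,\mu_2)$ is the supremum of $\mu_2(g)-\mu_1(g)$ over $1$-Lipschitz functions $g$.

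\smallskip\noindent
\textbf{Problem.} Given two integrable PPs with the same output variables, prove that they are not equivalent. As in~\cite{CGNZ25}, we first ask how to remove conditioning from a PP, and then give a proof rule.

\section{Weighted Restarting for Unbounded Weights}

\emph{Calls and schemes.} Let $P$ be a.s.\ terminating and integrable. A \emph{call} of $P$ resets the variables and executes $P$, with each conditioning statement replaced by an update of a weight variable. It returns $(X,W)$. Successive calls give independent copies $(X_1,W_1),(X_2,W_2),\dots$

A \emph{procedure} makes calls one at a time and may halt with a result. Its decisions are Borel functions of the weights seen so far and of its own random numbers. Each use of a procedure as a subroutine takes fresh calls and fresh random numbers. A \emph{restarting scheme} is a procedure whose result is the index of one of its calls. It is \emph{exact for $P$} if it halts a.s.\ and the selected pair $(X,W)$ has law $\hat\mu$. We write $N$ for its number of calls. If an exact scheme is written as a conditioning-free PP, inlining the calls gives an a.s.\ terminating conditioning-free PP equivalent to $P$.

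\smallskip\noindent
\emph{Removing divergence.} For any PP $P$, let $P^\circ$ execute the following ``Russian roulette'' step before each transition of $P$:
\[
\textbf{if prob}(1/2):\ \textbf{score}(2)\quad\textbf{else}:\ \{\textbf{score}(0);\ \textbf{go-to}\ \lout\}.
\]
Then $P^\circ$ terminates a.s. A run of $P$ with $T=n$ survives with probability $2^{-n}$ and then has weight $2^nW$. Hence $P^\circ$ has the same $\nu$ and $Z$ as $P$. Once unbounded weights are allowed, divergence is therefore no further obstacle.

\subsection{Debt Restarting}

Weighted restarting compares each weight with a fresh uniform threshold. Debt restarting keeps its threshold $d$ from one call to the next, and lets the weights of rejected calls pay it off. It is parametrized by $H>0$ and by a subroutine $Y()$ that returns $-H$ or $H$.
\[
\begin{array}{ll}
\ell_a: & d:=H\cdot\mathit{Uniform}(0,1)\\
\ell_b: & (X,W):=\textbf{call}\ P\\
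 & \textbf{if}\ W\ge d:\ \textbf{return}(X)\\
 & d:=d-W+Y()\\
 & \textbf{if}\ d\le0:\ \textbf{go-to}\ \ell_a\quad\textbf{else}:\ \textbf{go-to}\ \ell_b
\end{array}
\]
We analyze it for general marked weights, which Theorem~\ref{thm:char} will need.

\begin{lemma}\label{lem:debt}
Suppose that the calls return i.i.d.\ pairs $(\xi,V)$ with $V\ge0$ and $0<z=\E[V]<\infty$. Suppose that the values of $Y()$ are i.i.d., independent of these pairs, and have mean $z$. Then debt restarting halts a.s., and the returned $\xi$ lies in a measurable set $B$ with probability $\E[V\cdot\ind_B(\xi)]/z$.
\end{lemma}

\begin{proof}
An \emph{attempt} starts at $\ell_a$. It ends by returning or by going back to $\ell_a$, in which case it \emph{fails}.

An attempt ends a.s. Indeed, in an endless attempt all partial sums of the i.i.d.\ mean-zero variables $Y_i-V_i$ exceed $-H$. If $Y-V$ is not a.s.\ zero, these sums have $\liminf=-\infty$ a.s.~\cite[Section~XII.2]{Feller}. If $Y=V$ a.s., independence forces $Y=V=H$, and the first call is accepted.

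Let $\theta=\PR[Y=H]$, so that $z=(2\theta-1)H$. Let $\lambda$ be Lebesgue measure on $(0,\infty)$, and for Borel $D\subseteq(0,\infty)$ put
\[
Q(d,D)=\PR[V<d,\ d-V+Y\in D].
\]
Let $g_1$ be the uniform law on $(0,H)$. Then $g_n=g_1Q^{n-1}$ is the law of $d$ at the $n$-th call, restricted to the event that the attempt makes this call. Substituting $u=d-V$ gives
\[
(\lambda Q)(D)=\E\int_0^\infty\ind_D(u+Y)\,du=\theta\,\lambda(D\cap(H,\infty))+(1-\theta)\,\lambda(D).
\]
Thus $\lambda=\lambda Q+\theta Hg_1$. By induction $\lambda=\lambda Q^n+\theta H(g_1+\dots+g_n)$, so $\sum_n g_n\le\lambda/(\theta H)$. For one attempt this yields
\begin{align*}
\PR[\text{returns }\xi\in B]&\le\frac1{\theta H}\int_0^\infty\PR[V\ge t,\ \xi\in B]\,dt=\frac{\E[V\cdot\ind_B(\xi)]}{\theta H},\\
\PR[\text{fails}]&\le\frac{1-\theta}{\theta H}\int_0^\infty\PR[V<t\le V+H]\,dt=\frac{(1-\theta)H}{\theta H}.
\end{align*}
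Add the bounds for $B$, for its complement, and for failure. The left sides sum to $1$, and the right sides sum to $(z+(1-\theta)H)/(\theta H)=1$. So all three bounds are equalities. Attempts are independent and each returns with probability $z/(\theta H)>0$, which proves the lemma.\qed
\end{proof}

\begin{theorem}[Correctness of debt restarting, proof in Appendix~\ref{app:debt}]\label{thm:debt}
Let $P$ be an integrable PP, possibly divergent and with unbounded weights.
\begin{enumerate}
\item[i)] Debt restarting of $P^\circ$ with the constant $Y()=H=Z$ is a conditioning-free, a.s.\ terminating PP equivalent to $P$, of size linear in that of $P$.
\item[ii)] If $P$ is rational and $Z$ is a computable real, then $P$ is equivalent to a rational, conditioning-free, a.s.\ terminating PP.
\item[iii)] If $P$ is rational and a.s.\ terminating, then $P$ has an exact scheme written as a rational conditioning-free PP if and only if $Z$ is computable.
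\end{enumerate}
Moreover, there is a rational, integrable, a.s.\ terminating PP that is equivalent to no rational, conditioning-free, a.s.\ terminating PP.
\end{theorem}

The last statement shows that no transformation, whether based on restarting or not, keeps all integrable rational PPs rational. In this sense the real constant in~i) cannot be avoided.

\subsection{Families of PPs that Admit Restarting}

Usually $Z$ is unknown, and one only knows that $P$ belongs to some family $\Fam$. From here to the end of the section, $\Fam$ is a non-empty family of a.s.\ terminating integrable PPs.

\begin{definition}\label{def:fam}
$\Fam$ is \emph{estimable} if for every $\delta\in(0,1)$ there is a procedure that, on each $P\in\Fam$, halts a.s.\ with a number $\hat Z>0$ such that $\PR[|\hat Z-Z_P|>\delta Z_P]\le\delta$.

$\Fam$ is \emph{$\sigma$-bounded} if there are Borel sets $E_j\subseteq[0,\infty)^{n_j}$, $j\ge1$, whose probabilities $\pi_j(P)=\PR[(W_1,\dots,W_{n_j})\in E_j]$ satisfy two conditions:
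\begin{enumerate}
\item for every $j$, we have $\sup_{P\in\Fam}\pi_j(P)Z_P<\infty$;
\item for every $P\in\Fam$, there is $j$ with $\pi_j(P)>0$.
\end{enumerate}
\end{definition}
If $Z$ is bounded on $\Fam$, then $\Fam$ is $\sigma$-bounded, with $E_j=[0,\infty)$.

\begin{theorem}[Characterization of restarting, proof in Appendix~\ref{app:char}]\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[a)] Some restarting scheme is exact for every $P\in\Fam$.
\item[b)] Some procedure, on every $P\in\Fam$, halts a.s.\ with a flip of a $\frac{Z_P}{1+Z_P}$-coin.
\item[c)] $\Fam$ is estimable and $\sigma$-bounded.
\end{enumerate}
If the weights of all PPs in $\Fam$ lie in one countable set, then $\Fam$ is estimable if and only if $Z$ is a continuous function of the law of $W$ on $\Fam$, with respect to total variation distance.
\end{theorem}

The main direction is c)$\Rightarrow$a). We use $\sigma$-boundedness to thin the weights until their mean is at most $1$. We then turn the estimators into a bounded unbiased estimator of that mean. This estimator takes negative values, which Lemma~\ref{lem:debt} permits.

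\begin{example}
Fix a continuous $\varphi:[0,1]\to(0,\infty)$. The family of all a.s.\ terminating PPs with $Z=\varphi(\PR[W=0])$ satisfies~c). It therefore has a common exact scheme, although no tail bound is imposed on its weights.

Neither half of c) can be dropped. First, let $W=j/2$ with probability $1/j$ and $W=1/2$ otherwise, for $j\ge1$. These laws converge to the one for $j=1$, but $Z=1-1/(2j)$ does not converge to $1/2$. So the promise $Z\le1$ alone allows no exact scheme.

Second, let $W=1$ with probability $1/j$ and $W=2^j$ otherwise, for $j\ge1$. Distinct laws are at distance at least $1/2$, so this family is estimable. A set $E\subseteq[0,\infty)^n$ of positive probability for $j=1$ contains $(1,\dots,1)$. For each $j\ge2$ it then has probability at least $j^{-n}$, while $Z\ge2^{j-1}$. So the family is not $\sigma$-bounded.
\end{example}

\subsection{Layered Restarting}

We now turn to cost. Define
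\[
\varepsilon(t)=\sup_{P\in\Fam}\E[(W-t)^+],\qquad M(n)=\min\{t\ge0: n\,\varepsilon(t)\le t\}.
\]
We assume that $\Fam$ is \emph{uniformly integrable}, which means $\varepsilon(t)\to0$ as $t\to\infty$. This holds for every family with one member. The function $\varepsilon$ is then finite, non-increasing and $1$-Lipschitz, so $M(n)$ exists, and $M(n)=o(n)$. The next theorem shows that $M(n)$ is the right substitute for the bound $M$ over a horizon of $n$ calls.

Layered restarting uses numbers $A>0$ and $0=M_0\le M_1\le\cdots$ with
\begin{equation}\label{eq:layers}
\varepsilon(M_k)\le A\,2^{-k}\qquad\text{for all }k\ge0 .
\end{equation}
A \emph{$k$-trial} makes a call and draws a uniform $u\in(0,1)$. It \emph{succeeds} if $W>M_k+u(M_{k+1}-M_k)$. The scheme repeats the following \emph{round} until it returns.
\begin{enumerate}
\item \emph{Choose a layer.} Pick $k\ge0$ with probability $2^{-k-1}$.
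\item \emph{Test it.} Run the algorithm of Lemma~\ref{lem:huber} with $C=2^k(M_{k+1}-M_k)/(2A)$ and $\epsilon=1/2$, using success of $k$-trials as the coin. On tails, end the round.
\item \emph{Sample from it.} Make fresh $k$-trials until one succeeds, and return its call.
\end{enumerate}

\begin{theorem}[Optimality of layered restarting, proof in Appendix~\ref{app:opt}]\label{thm:opt}
Let $\Fam$ be uniformly integrable.
\begin{enumerate}
\item[i)] Under \eqref{eq:layers}, layered restarting is exact for every $P\in\Fam$. For a suitable choice of $A$ and $(M_k)$, we have $Z_P\cdot\E[\min(N,n)]\le28\,M(n)$ for all $P\in\Fam$ and $n\ge1$.
\item[ii)] For any choice of exact schemes, even a different one for each $P$, we have $\sup_{P\in\Fam}Z_P\cdot\E[\min(N,n)]\ge M(n)$ for all $n\ge1$.
\end{enumerate}
\end{theorem}

For a single PP, $M(n)$ increases to the essential supremum of $W$. By~ii), an exact scheme with $\E[N]<\infty$ thus exists only if $W$ is essentially bounded. This is why we truncate $N$.

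\begin{corollary}[Moment bounds, proof in Appendix~\ref{app:opt}]\label{cor:mom}
Let $p>1$ and $A>0$ be rational. There is a scheme, written as a rational conditioning-free PP, that is exact for all a.s.\ terminating integrable PPs with $\E[W^p]\le A^p$ and satisfies
\[
\PR[N>n]\le48\,(A/Z)\,n^{-(1-1/p)}\qquad\text{for all }n\ge1.
\]
No exact scheme satisfies such a bound with a larger exponent, whatever constant replaces $48$.
\end{corollary}

\begin{example}
Both PPs of Example~\ref{ex:run} are covered by $p=2$ and $A=3$. There is also a gain for bounded weights. Cut the loop of $P^1$ off after $1000$ iterations. Then $1\le Z\le5/4$ and $M\ge(6/5)^{1000}>10^{79}$, so weighted restarting halts within $10^5$ calls with probability below $10^{-73}$. Layered restarting with $p=2$ and $A=3/2$ does so with probability above $3/4$.
\end{example}

\section{Equivalence Refutation Proof Rule}\label{sec:rule}

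Theorem~\ref{thm:debt} reduces equivalence refutation for integrable PPs to the conditioning-free case, where the rule of~\cite{CGNZ24,CGNZ25} is sound and complete. To use this reduction one must know $Z$, or a tail bound as in \eqref{eq:layers}. We now give a rule that needs neither. It uses the fact that $\mu(f)$ and $\nu(f)$ have the same sign.

A \emph{state function} is a real-valued Borel function on states. For a non-terminal state $s$ with random successor $s'$, let
\[
(K\eta)(s)=w(s)\cdot\E[\eta(s')].
\]
This is $0$ if $w(s)=0$. Otherwise, writing it includes the requirement that the expectation converge absolutely. An \emph{invariant} is a Borel set $I$ of states such that, a.s., $S_n\in I$ for all finite $n\le T$ with $\Lambda_n>0$. Any Borel superset of the reachable states qualifies.

\begin{definition}[Weighted upper expectation supermartingale (WUESM)]\label{def:wuesm}
Let $f$ be a Borel function on outputs. A \emph{WUESM for $f$} is a pair $(U,R)$ of state functions such that, for some invariant $I$ and all $s\in I$:
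\begin{enumerate}
\item \emph{Non-negativity.} $R(s)\ge0$.
\item \emph{Output.} If $s$ is terminal with output $x$, then $U(s)\ge f(x)$ and $R(s)\ge-f(x)$.
\item \emph{Expected decrease.} If $s$ is not terminal, then
\[
U(s)\ge KU(s),\qquad R(s)\ge KR(s),\qquad R(s)\ge KR(s)-U(s).
\]
\end{enumerate}
\end{definition}
The function $U$ bounds $\nu(f)$ from above. The function $R$ pays for every negative value of $U$, so that runs which have not yet terminated cannot sustain a false bound.

\begin{lemma}\label{lem:wuesm}
Let $P$ be any PP. A WUESM for $f$ exists if and only if $f$ is $\nu$-integrable. In that case $\nu(f)$ is the infimum of $U(\sinit)$ over all WUESMs for $f$.
\end{lemma}

\begin{proof}
\emph{Soundness.} Let $(U,R)$ be a WUESM. With $m=\min(n,T)$, put
\[
u_n=\Lambda_mU(S_m),\qquad r_n=\Lambda_mR(S_m),\qquad e_n=u_n^-\cdot\ind[T>n].
\]
Almost surely $r_n\ge0$ and $\E[r_{n+1}\mid S_0,\dots,S_n]\le r_n-e_n$. Therefore
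\[
\E[r_n]+\sum_{i<n}\E[e_i]\le R(\sinit),
\]
so each $\E[e_n]$ is finite and $\E[e_n]\to0$. On $\{T\le n\}$ we have $r_n\ge Wf^-(X)$, and monotone convergence gives $\nu(f^-)\le R(\sinit)$. Next,
\[
u_n\ge Wf(X)\,\ind[T\le n]-e_n .
\]
Hence every $u_n^-$ is integrable, and $U\ge KU$ gives $\E[u_n]\le U(\sinit)$ by induction. It follows that
\[
\E\big[Wf(X)\,\ind[T\le n]\big]\le U(\sinit)+\E[e_n].
\]
Let $n\to\infty$, treating $f^+$ and $f^-$ separately. This shows $\nu(f^+)<\infty$ and $\nu(f)\le U(\sinit)$.

\emph{Completeness.} Let $f$ be $\nu$-integrable, and let $\E_s$ refer to runs started at $s$ with weight $1$. Put $h(s)=\E_s[W|f(X)|]$ and $I=\{h<\infty\}$. The Markov property gives $\E[\Lambda_nh(S_n)\,\ind[n\le T]]\le h(\sinit)<\infty$, so $I$ is an invariant. For the same reason, the successor of a non-terminal $s\in I$ with $w(s)>0$ lies in $I$ a.s.

Fix $\gamma\in(0,1)$. Let $U=R=0$ outside $I$, and on $I$ let
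\begin{align*}
U(s)&=\E_s\big[W\,(f^+(X)-\gamma^Tf^-(X))\big],\\
R(s)&=\E_s\big[W\,(1+\gamma+\dots+\gamma^T)\,f^-(X)\big].
\end{align*}
Then $|U|\le h$ and $0\le R\le h/(1-\gamma)$, so all expectations in Definition~\ref{def:wuesm} converge. At terminal states $U=f$ and $R=f^-$. At a non-terminal $s\in I$, applying $K$ replaces $T$ by $T-1$ in both formulas. Hence $KU(s)\le U(s)$ and
\[
R(s)-KR(s)=\E_s[W\gamma^Tf^-(X)]\ge\max(0,-U(s)).
\]
Finally, $U(\sinit)\to\nu(f)$ as $\gamma\to1$ by dominated convergence, because $W=0$ when $T=\infty$.\qed
\end{proof}

\begin{theorem}[Soundness and completeness of the proof rule]\label{thm:rule}
Let $P^1,P^2$ be integrable PPs with the same output variables. A \emph{certificate of gap $\Delta$} consists of a Borel function $f$ on outputs and
\begin{enumerate}
\item[i)] a WUESM $(U_1,R_1)$ for $f$ in $P^1$ with $U_1(\sinit^1)\le0$;
\item[ii)] a WUESM $(U_2,R_2)$ for $\Delta-f$ in $P^2$ with $U_2(\sinit^2)\le0$.
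\end{enumerate}
The PPs are not equivalent if and only if a certificate of positive gap exists. If $\mu_1,\mu_2$ have finite first moments, then $\mathcal K(\mu_1,\mu_2)$ is the supremum of the gaps $\Delta\in\mathbb R$ of certificates with $1$-Lipschitz $f$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:wuesm}, a certificate gives $\nu_1(f)\le0$ and $\nu_2(\Delta-f)\le0$. Dividing by $Z_1$ and $Z_2$ respectively, we get $\mu_1(f)\le0$ and $\mu_2(f)\ge\Delta$. This proves soundness for both claims.

Conversely, let $g$ be integrable for both distributions, and let $\Delta<\mu_2(g)-\mu_1(g)$. Choose $c$ with $\mu_1(g)<c<\mu_2(g)-\Delta$ and put $f=g-c$. Then $\nu_1(f)<0$ and $\nu_2(\Delta-f)<0$, so Lemma~\ref{lem:wuesm} supplies both WUESMs. If $\mu_1\ne\mu_2$, take $g=\ind_B$ for a set with $\mu_2[B]>\mu_1[B]$. For the distance, let $g$ range over the $1$-Lipschitz functions.\qed
\end{proof}

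The hypothesis of integrability can be certified in the same way. By Lemma~\ref{lem:wuesm}, $0<Z<\infty$ holds if and only if the constant function $-1$ has a WUESM with $U(\sinit)<0$.

\section{Automated Equivalence Refutation}

The rule fits the template-based synthesis of~\cite{CGNZ24,CGNZ25}.

\smallskip\noindent
\emph{Algorithm assumptions.} Updates and scores are polynomials. Guards, observed predicates and given supporting invariants are finite unions of polyhedra. Sampling distributions have known finite moments. All these data are rational.

\smallskip\noindent
\emph{Template-based synthesis algorithm.} Fix polynomial templates for $f$, and for $U_i$ and $R_i$ at each location. Certificates can be scaled by positive constants, so set $\Delta=1$. Each condition of Theorem~\ref{thm:rule} then says that a polynomial, whose coefficients are affine in the unknowns, is non-negative on a polyhedron. As in~\cite{CGNZ25}, require it to be a non-negative combination of products, up to a fixed degree, of the defining inequalities. The result is a linear program, and by Theorem~\ref{thm:rule} any solution refutes equivalence. No weight variable is added to the programs. We do not claim that polynomial templates always suffice.

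\begin{example}
In Example~\ref{ex:run}, treat each labeled line as one step. Take the invariant $x\ge0$, the function $f(x)=x-3/2$, and $\Delta=1/2$. Substitution into Definition~\ref{def:wuesm} shows that the following linear functions form a certificate.
\[
\renewcommand{\arraystretch}{1.2}\setlength{\arraycolsep}{7pt}
\begin{array}{c|cc|cc}
 & U_1 & R_1 & U_2 & R_2\\ \hline
\lin & 5x/4 & 5 & -3x/2 & 9x+21\\
\ell_1 & 3(x+1)/2 & 6 & -2(x+1) & 14x+42\\
\lout & x-3/2 & 2 & 2-x & x
\end{array}
\]
So $P^1$ and $P^2$ are not equivalent, and $\mathcal K(\mu_1,\mu_2)\ge1/2$. This bound is exact, since $\mu_1$ and $\mu_2$ are stochastically ordered geometric distributions with means $3/2$ and $2$.
\end{example}

\section{Conclusion}

Integrability alone suffices both to remove conditioning from a PP, given its normalizing constant, and to refute equivalence by a sound and complete rule. We also characterized the families of a.s.\ terminating PPs with a common restarting scheme, and determined the cost of restarting for uniformly integrable families up to a constant factor. It remains to find the optimal cost for individual members of the other families, and to evaluate the synthesis algorithm experimentally.

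\newpage
\appendix
\begin{center}\Large Technical Appendix\end{center}

\section{Proof of Theorem~\ref{thm:debt}}\label{app:debt}

We need two lemmas.

\begin{lemma}\label{lem:two}
Let $P$ be a.s.\ terminating and integrable. From calls of $P$ and independent samples of $\hat\mu$, a fixed rational conditioning-free program flips a $Z/(1+Z)$-coin and halts a.s. It reads only the weights.
\end{lemma}

\begin{proof}
Repeat the following step. Draw a uniform $u$. With probability $1/2$, make a call and return heads if $u<W$. Otherwise draw $(X^*,W^*)$ from $\hat\mu$ and return tails if $uW^*<1$.

The first test succeeds with probability $a=\E[\min(W,1)]>0$. The second succeeds with probability $\E[W\min(1,1/W)\,\ind[W>0]]/Z=a/Z$. So the loop halts a.s., and heads has probability $a/(a+a/Z)=Z/(1+Z)$.\qed
\end{proof}

\begin{lemma}\label{lem:comp}
If a rational, conditioning-free, a.s.\ terminating PP has outputs in $\{0,1\}$, then the probability of output $1$ is computable.
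\end{lemma}

\begin{proof}
Fix a finite control path and an output. The samples that produce them form a subset of a cube, given by sign conditions on polynomials with rational coefficients. A non-zero polynomial vanishes on a null set. So, up to a null set, this subset is a finite union of sets given by strict inequalities. Its volume can be approximated from below by listing rational boxes on which interval arithmetic verifies the inequalities. Summing over paths approximates the probabilities of both outputs from below. They add up to $1$, so both are computable.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:debt}]
Part i) is Lemma~\ref{lem:debt} applied to calls of $P^\circ$.

Suppose that $Z$ is computable. Choose an integer $H>Z$ and let $\theta=(1+Z/H)/2$. Implement $Y()$ by drawing a uniform $u$ and computing shrinking rational intervals around $\theta$ until one excludes $u$. Return $H$ if $u$ lies below that interval, and $-H$ otherwise. This is a rational program, it halts a.s., and its mean is $Z$. Lemma~\ref{lem:debt} for $P^\circ$ gives~ii). The same lemma for $P$, with $\xi=(X,W)$ and $V=W$, gives the ``if'' part of~iii).

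For the ``only if'' part, combine the scheme with Lemma~\ref{lem:two}. By Lemma~\ref{lem:comp}, $Z/(1+Z)$ is computable, and hence so is $Z$.

For the last statement we use the standard encoding of the halting problem. Let $P$ return $0$ with probability $1/2$. Otherwise it picks $k\ge1$ with probability $2^{-k}$, simulates the $k$-th Turing machine on empty input, and returns $1$ if the machine halts. The number $h=\sum_{k\text{ halts}}2^{-k}$ is not computable. The program $P^\circ$ is rational, integrable and a.s.\ terminating, and it has $\mu[\{0\}]=1/(1+h)$. Lemma~\ref{lem:comp} finishes the proof.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\begin{proof}
All procedures below are the same for every $P\in\Fam$. The implication a)$\Rightarrow$b) is Lemma~\ref{lem:two}.

\smallskip\noindent
\emph{b)$\Rightarrow$c).} Let $\theta=Z/(1+Z)\in(0,1)$ and fix $\delta$. At stage $m=1,2,\dots$, use Hoeffding's inequality to obtain, from finitely many flips, a closed interval $J_m$ of length $1/m$ that misses $\theta$ with probability at most $\delta2^{-m}$. Stop if $J_m\subset(0,1)$ and $t/(1-t)$ varies by a factor of at most $1+\delta$ on $J_m$. In that case return its least value on $J_m$. By the Borel--Cantelli lemma, a.s.\ all but finitely many $J_m$ would contain $\theta$, so the procedure halts a.s. Its answer is accurate unless some $J_m$ misses $\theta$, which has probability at most $\delta$. Thus $\Fam$ is estimable.

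Let $g_n(w_1,\dots,w_n)$ be the probability that the procedure of~b) returns tails after at most $n$ calls, when the calls have these weights. This is a Borel function, and $\E[g_n(W_1,\dots,W_n)]$ increases to $1/(1+Z)>0$. So each $P$ gives positive probability to one of the sets $\{g_n\ge1/m\}$ with $n,m\ge1$. By Markov's inequality, such a set has probability at most $m/(1+Z_P)$ under every $P\in\Fam$. Thus $\Fam$ is $\sigma$-bounded.

\smallskip\noindent
\emph{c)$\Rightarrow$a), Step 1: thinning.} Choose $c_j\ge\max(1,\sup_P\pi_j(P)Z_P)$. Pick $j\ge1$ with probability $2^{-j}$ and make $n_j$ calls. Return heads if their weights lie in $E_j$ and an independent $1/c_j$-coin shows heads. This is a $q$-coin with $q=\sum_j2^{-j}\pi_j(P)/c_j$. By Definition~\ref{def:fam}, the number $z=qZ$ lies in $(0,1]$.

A \emph{thinned call} flips the $q$-coin and then makes a fresh call $\xi=(X,W)$. It reports $V=W$ on heads and $V=0$ on tails. Then $\E[V]=z$ and $\E[V\cdot\ind_B(\xi)]/z=\hat\mu[B]$. By Lemma~\ref{lem:debt}, it remains to construct an a.s.\ halting procedure $Y()$ with values $\pm3$ and mean $z$.

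\smallskip\noindent
\emph{Step 2: approximate coins.} For $k\ge0$ put $\delta=2^{-k-5}$ and obtain $\hat Z$ as in Definition~\ref{def:fam}. Then average enough flips of the $q$-coin to obtain $\hat q$ with $\PR[|\hat q-q|>\delta/\hat Z\mid\hat Z]\le\delta$. With probability at least $1-2\delta$,
\[
|\hat q\hat Z-z|\le\hat Z\,|\hat q-q|+q\,|\hat Z-Z|\le2\delta .
\]
Return heads with probability $\min(1,\hat q\hat Z)$. This is an $a_k$-coin with $|a_k-z|\le4\delta=2^{-k-3}$.

\smallskip\noindent
\emph{Step 3: removing the bias.} A fair choice between the $a_k$-coin and a $(1-2^{-k})$-coin has bias $b_k=(a_k+1-2^{-k})/2$. We have $b_k\to(z+1)/2$, and
\[
\beta_k:=b_{k+1}-b_k=2^{-k-2}+\frac{a_{k+1}-a_k}2\in\big[2^{-k-3},\,3\cdot2^{-k-3}\big].
\]
A fair choice between the $b_k$-coin and the negated $b_{k+1}$-coin has bias $(1-\beta_k)/2$. Apply Lemma~\ref{lem:huber} with $C=2$ and $\epsilon=2^{-k-3}$, and negate the result. This is a $\beta_k$-coin. A second application, with $C=2^{k+1}$ and $\epsilon=1/4$, gives a $2^{k+1}\beta_k$-coin.

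Flip this last coin for an index $k$ chosen with probability $2^{-k-1}$. The bias is $\sum_k\beta_k=(z+1)/2-b_0$. A fair choice between this coin and the $b_0$-coin has bias $(z+1)/4$. On heads return $Y=3$. On tails return $3$ with probability $1/3$ and $-3$ otherwise. Every step halts a.s., and
\[
\E[Y]=3\cdot\frac{z+1}4-\Big(1-\frac{z+1}4\Big)=z .
\]
This proves a).

\smallskip\noindent
\emph{Estimability implies continuity.} Let $D_P$ be the law of $W$ in $P$. Fix $P\in\Fam$ and $\delta<1/4$. Choose $n$ such that the estimator halts on $P$ within $n$ calls with probability at least $1-\delta$. Let $P'\in\Fam$ be such that $D_{P'}$ is within total variation distance $\delta/n$ of $D_P$. Couple the two executions of the estimator so that they share their random numbers, and their first $n$ weights agree with probability at least $1-\delta$. With probability at least $1-4\delta>0$, they return the same number and both are accurate. Hence $|Z_P-Z_{P'}|\le\delta(Z_P+Z_{P'})$, which gives continuity at $D_P$.

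\smallskip\noindent
\emph{Continuity implies estimability, for a countable set of weights.} Let $\rho$ be the uniform distance between distribution functions. Convergence in $\rho$ implies convergence of the mass of each point. On a countable set, Scheff\'e's lemma then gives convergence in total variation. So $Z$ is $\rho$-continuous on $\{D_P:P\in\Fam\}$.

At stage $m$, compute an empirical law $\hat D_m$ with $\PR[\rho(\hat D_m,D_P)>1/m]\le\delta2^{-m}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, a number of calls independent of $P$ suffices. Let
\[
\mathcal Z_m=\{Z_{P'}:P'\in\Fam,\ \rho(\hat D_m,D_{P'})\le1/m\}.
\]
Stop if $\mathcal Z_m$ is non-empty and $\sup\mathcal Z_m\le(1+\delta)\inf\mathcal Z_m$, and return $\inf\mathcal Z_m$, which is then positive. The rule is measurable because there are only countably many finite sequences of weights. By the Borel--Cantelli lemma, a.s.\ for all large $m$ the set $\mathcal Z_m$ would contain $Z_P$ and involve only laws within $2/m$ of $D_P$. By continuity the procedure halts a.s. With probability at least $1-\delta$, every $\mathcal Z_m$ contains $Z_P$, and then the answer is accurate.\qed
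\end{proof}

\section{Proofs of Theorem~\ref{thm:opt} and Corollary~\ref{cor:mom}}\label{app:opt}

\begin{proof}[of Theorem~\ref{thm:opt}]
\emph{Exactness.} Write $L_k=M_{k+1}-M_k$ and $C_k=2^kL_k/(2A)$. Let $p_k(B)$ be the probability that a $k$-trial succeeds with $(X,W)\in B$, and let $p_k$ be its total probability of success. Then
\[
L_k\,p_k(B)=\E\big[\big((W-M_k)^+-(W-M_{k+1})^+\big)\,\ind_B(X,W)\big].
\]
By \eqref{eq:layers}, $C_kp_k\le1/2$, so Lemma~\ref{lem:huber} applies. Step~3 is entered with probability $C_kp_k$, so a.s.\ it is entered only if $p_k>0$. Hence each round ends a.s. It returns a pair in $B$ with probability
\[
\sum_{k\ge0}2^{-k-1}C_k\,p_k(B)=\frac1{4A}\sum_{k\ge0}L_k\,p_k(B)=\frac{Z}{4A}\,\hat\mu[B].
\]
Here the sum telescopes, since $M_0=0$ and $\E[(W-M_k)^+]\to0$. Rounds are independent. So the scheme is exact and makes $4A/Z$ rounds in expectation.

\smallskip\noindent
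\emph{Upper bound.} Given $k$, Step~2 makes at most $19C_k$ calls in expectation. Step~3 contributes $C_kp_k\cdot(1/p_k)=C_k$ if $p_k>0$, and nothing otherwise. If $N_i$ counts the calls in round $i$, then for every $j\ge0$,
\[
\E[\min(N_1,n)]\le\sum_{k<j}2^{-k-1}\cdot20C_k+n2^{-j}=\frac{5M_j}A+n2^{-j}.
\]
We have $\min(N,n)\le\sum_i\min(N_i,n)$, summed over the rounds that are executed. Wald's identity gives
\begin{equation}\label{eq:cost}
Z\cdot\E[\min(N,n)]\le20M_j+4An2^{-j}\qquad\text{for all }j\ge0 .
\end{equation}
Now take $A=\varepsilon(0)$, and let $M_k$ be the least $t\ge0$ with $\varepsilon(t)\le A2^{-k}$. If $M_j\le M(n)<M_{j+1}$ for some $j$, then
\[
A2^{-j-1}<\varepsilon(M(n))\le M(n)/n,
\]
and the right side of \eqref{eq:cost} is at most $20M(n)+8M(n)$. Otherwise $M_j\le M(n)$ for all $j$, and letting $j\to\infty$ gives the bound $20M(n)$.

\smallskip\noindent
\emph{Lower bound.} Let $\kappa$ be the supremum in~ii), which we may assume finite, and fix $P\in\Fam$. If the selected weight exceeds $\kappa$, then $N>n$ or one of the first $\min(N,n)$ weights exceeds $\kappa$. The event $\{N\ge i\}$ is independent of $W_i$. By exactness,
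\begin{align*}
\E\big[W\,\ind[W>\kappa]\big]&\le Z\,\PR[N>n]+Z\sum_{i=1}^n\PR[N\ge i]\,\PR[W>\kappa]\\
&\le\kappa/n+\kappa\,\PR[W>\kappa].
\end{align*}
So $\E[(W-\kappa)^+]\le\kappa/n$ for every $P\in\Fam$. This says $n\,\varepsilon(\kappa)\le\kappa$, and hence $\kappa\ge M(n)$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:mom}]
We have $Z\le A$ by Jensen's inequality, and $(W-t)^+\le W^p/t^{p-1}$ for $t>0$. So \eqref{eq:layers} holds with $M_0=0$ and $M_k=A\,2^{\lceil k/(p-1)\rceil}$ for $k\ge1$. With these numbers, layered restarting can be written as a rational PP. Choose $j$ with $2^j\le n^{1-1/p}<2^{j+1}$. Then $M_j\le2An^{1/p}$ and $n2^{-j}\le2n^{1/p}$. By \eqref{eq:cost}, $Z\cdot\E[\min(N,n)]\le48An^{1/p}$, and Markov's inequality gives the tail bound.

For optimality, fix $n$. Let $W=An^{1/p}$ with probability $1/(2n)$, let $W=A$ with probability $1/2$, and let $W=0$ otherwise. Then $\E[W^p]=A^p$ and $A/2\le Z\le A$. For this one program, $n\,\varepsilon(t)\ge(An^{1/p}-t)/2$, so $M(n)\ge An^{1/p}/3$. Theorem~\ref{thm:opt}\,ii) gives $\E[\min(N,n)]\ge n^{1/p}/3$. A tail bound with an exponent above $1-1/p$ implies one with an exponent $\alpha\in(1-1/p,1)$. That would give
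\[
\E[\min(N,n)]=\sum_{i=0}^{n-1}\PR[N>i]=O(n^{1-\alpha})
\]
uniformly over these programs, which is a contradiction for large $n$.\qed
\end{proof}

\end{document}
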